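# Hybrid Repro Samples Method for Profiling Sparse Nuisance Parameters in High-dimensional Logistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulation-based test with an arbitrary statistic is valid in finite samples once its p-value is maximized over the nuisance parameter. In a logistic model with $s$ active covariates out of $p$, this maximum runs over $\binom ps$ supports. We show that, for $s=p^{o(1)}$, almost all of the search can be skipped, for every statistic and without a signal strength condition. Assume bounded log-odds, a regular design, and a sample size $n$ at least of order $(s\log p)^5$. At any fixed tolerance, our method evaluates the statistic $\exp\{O(s\sqrt{\log p\,\log 2s})\}$ times. Up to that tolerance, its p-value is valid and no larger than the fully maximized p-value. The method uses hybrid repro samples, which mix observed and simulated labels, to find the covariates that affect the distribution of the statistic. We also prove two lower bounds for random sign designs with $p\ge n^2$ and $n\ge(s\log p)^6$. If $s=p^{o(1)}$, procedures restricted to ordinary repro samples need $p^{(1/2-o(1))s}$ of them for the same guarantees. For fixed $s\ge2$ and a small fixed tolerance, every procedure needs $\exp\{\Omega(\sqrt{\log p})\}$ evaluations, so the order of our exponent is optimal.

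## 1 Introduction

Logistic regression has no useful exact pivots in general, so finite-sample inference for it often relies on simulation. One chooses a statistic, generates artificial data under each value of the nuisance parameter, and reports the largest of the resulting p-values. This step is called profiling. It makes the test valid for any statistic, including the output of a model selector or a learning algorithm. In high dimensions the nuisance parameter includes the support, and enumerating the $\binom ps$ possibilities is prohibitive.

Hou, Zhang, Wang and Xie (2024) address this difficulty within the repro samples framework. They replace the model space by a candidate set meant to contain the true support. Their guarantee requires a signal strength condition. Under the weaker of their two conditions, it is informative only when the number of repro samples is at least of order $2^n$. They also note the computational difficulty of profiling, and they close by asking for candidate sets that need no signal strength condition.

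Such a set cannot be small if it has to contain the true support. Suppose it does so with probability at least $1/2$ for all small $s$-sparse coefficient vectors. Letting the coefficients tend to zero along each support shows that its expected size at $\beta=0$ is at least $\frac12\binom ps$.

We therefore change the target. To calibrate a statistic, it is enough to find a parameter under which the statistic has nearly its true distribution. The data alone may not reveal the weak covariates involved, but evaluations of the statistic can. If an omitted covariate changes the distribution of the statistic, then the statistic responds to that covariate when part of the labels is replaced by simulated ones. It can respond appreciably to only a few covariates at a time, which gives a short list to try.

The contributions are listed below for a fixed tolerance. The first three assume bounded log-odds and a regular design with $n\gtrsim(s\log p)^5$ (Assumption 1).

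1. For every statistic, we construct a candidate set of size $\exp\{O(s\sqrt{\log p\log 2s})\}$ that contains, with high probability, a parameter nearly reproducing the true distribution of the statistic. No signal strength is required. The size is $p^{o(s)}$ when $s=p^{o(1)}$, and $p^{o(1)}$ when $s$ is fixed.
2. Profiling over this set gives finite-sample tests and confidence sets for any block of coefficients. Up to the tolerance, the tests are as powerful as full profiling against every alternative.
3. If a factor $2^s$ in the level is acceptable, $(s\log p)^{O(s)}$ evaluations suffice.
4. For random sign designs with $p\ge n^2$ and $n\ge(s\log p)^6$ (Assumption 2), hybrid samples cannot be replaced by ordinary ones. When $s=p^{o(1)}$, ordinary repro samples need a budget of $p^{(1/2-o(1))s}$, whichever optimizer directs them. For fixed $s\ge2$ and tolerance at most $1/50$, the optimal cost over all procedures is $\exp\{\Theta(\sqrt{\log p})\}$.

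### 1.1 Related works

Maximizing a p-value over nuisance parameters is classical; see Berger and Boos (1994) and, for Monte Carlo tests, Dufour (2006). The repro samples framework is due to Xie and Wang (2022). Candidate sets for sparse regression are developed by Wang, Xie and Zhang (2022) and Hou et al. (2024, 2025). Their guarantees depend on a separation between the true model and its competitors. Zhao (2026) studies the simulation budget of honest critical values under Lipschitz conditions, with rates that deteriorate in the nuisance dimension.

Approximate co-sufficient sampling (Barber and Janson, 2022; Zhu and Barber, 2023; Xie and Huang, 2025; Bhaduri et al., 2025) also accepts arbitrary statistics. It removes nuisance parameters by conditioning. To our knowledge it has no guarantee of matching the profile test for every statistic. Debiasing (van de Geer et al., 2014; Cai, Guo and Ma, 2023) needs no signal strength, but it is asymptotic and tied to particular statistics. Chardon, Pathak and Zhivotovskiy (2026) give finite-sample bounds for the logistic likelihood ratio.

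Our proofs adapt several known ideas. Finding relevant variables through derivatives of an expectation with respect to a product measure is used in learning theory (Arpe and Mossel, 2010). Lemma 2 rests on a reverse hypercontractive inequality for several sets, in the line of Borell (1982), Mossel, Oleszkiewicz and Sen (2013), and Hązła, Holenstein and Mossel (2018). We need an exponent that does not grow with the number of sets. We prove one by the entropy approach (see Beigi and Nair, 2016), combined with a splitting of the kind introduced by Nummelin (1978).

### 1.2 Organization

Section 2 describes the model and the profiling problem. Section 3 gives the method, its guarantees and the lower bounds. Section 4 discusses limitations. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation

We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean norm, and $F(t)=1/(1+e^{-t})$. For $\tau\subset[p]$, the vector $\theta_\tau\in\mathbb R^p$ agrees with $\theta$ on $\tau$ and is zero elsewhere. Kullback–Leibler divergence is $D(\cdot\|\cdot)$. The symbol $C$ denotes positive constants that depend only on the constant $K$ below.

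### 2.2 Model Set-up

Let $X\in\mathbb R^{n\times p}$ be a fixed design with $p\ge2$, and let $o\in\mathbb R^n$ be a known offset. Put $U=X/\sqrt n$, with columns $U_j$, and $\theta=\sqrt n\,\beta$. The labels are $y=G(\theta,\epsilon)$, where
$$G(\theta,\epsilon)_i=\mathbb 1\{o_i+(U\theta)_i+\epsilon_i>0\}$$
and the $\epsilon_i$ are independent standard logistic variables. Their law on $\{0,1\}^n$ is $P_\theta$, with mean $\pi(\theta)=F(o+U\theta)$.

The null hypothesis is $\theta\in\Theta$. A hypothesis that fixes a block of coefficients has this form after those columns are moved into the offset.

Fix a sparsity $1\le s\le p$, a tolerance $\delta\in(0,1/10]$ and a constant $K\ge1$. Set
$$R=140K^3e^K\sqrt{s\log(p/\delta)},\qquad L=\lceil 800KR/\delta^2\rceil .$$

**Assumption 1.**

- (a) Every $\theta\in\Theta$ satisfies $\|\theta\|_0\le s$ and $\|o+U\theta\|_\infty\le K$. The set $\Theta$ is closed under moving any coordinate toward zero.
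- (b) $\max_{i,j}|U_{ij}|\le L^{-5}$, and $\|Uu\|\le K\|u\|$ whenever $\|u\|_0\le L^8$.
- (c) $\|Uu\|\ge\|u\|/K$ whenever $\|u\|_1\le4\sqrt s\,\|u\|$.

For bounded covariates and fixed $\delta$, the first part of (b) amounts to $n\gtrsim(s\log p)^5$. The remaining design conditions are sparse and restricted eigenvalue bounds. Nonzero coefficients may be arbitrarily small.

### 2.3 Repro Samples and Profiling

A statistic is any function $T:\{0,1\}^n\to\mathbb R$. It may depend on all covariates. Define
$$\mathrm{pv}_\theta(y)=P_\theta\{x:T(x)\ge T(y)\},\qquad \mathrm{pv}^{\sup}(y)=\sup_{\theta\in\Theta}\mathrm{pv}_\theta(y),$$
$$d_T(b,\theta)=\sup_q|P_b(T\ge q)-P_\theta(T\ge q)|.$$

A *procedure* is a randomized algorithm that knows $(X,o,\Theta,y)$, evaluates $T$ at adaptively chosen points, and returns a number $\widehat{\mathrm{pv}}$. Its *cost* is the maximal number of evaluations. It is *$\delta$-accurate* if the following hold for every $T$.

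- **(V) Validity.** $\mathbb P_\theta(\widehat{\mathrm{pv}}\le u)\le u+\delta$ for all $\theta\in\Theta$ and $u\ge0$.
- **(D) Domination.** For every $y$, we have $\widehat{\mathrm{pv}}\le\mathrm{pv}^{\sup}(y)+\delta$ with probability at least $1-\delta$.

Property (D) is pointwise in $y$. Under any alternative it therefore gives
$$\mathbb P(\widehat{\mathrm{pv}}\le u)\ge\mathbb P(\mathrm{pv}^{\sup}\le u-\delta)-\delta .$$

We call $G(b,\epsilon^*)$, with artificial logistic noise $\epsilon^*$, an *ordinary repro sample*. A *hybrid repro sample* keeps the observed labels on some indices and uses simulated labels on the others.

## 3 Method and Theory

### 3.1 Candidate set

#### 3.1.1 Finding an omitted covariate under an oracle setting

Suppose first that we could draw fresh label vectors $x$ from the true law. Given a working parameter $b$, the following routine asks which covariates the statistic responds to.

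**Algorithm 1: Probe$(b,x)$**

1. Draw $k$ uniformly from $\{0,\dots,n-1\}$, and draw a uniform $k$-subset $I\subset[n]$.
2. Draw $w^{(1)},\dots,w^{(M)}$ independently from $P_b$, where $M=L^{10}$. Let $x^{(l)}$ equal $x$ on $I$ and $w^{(l)}$ off $I$. Evaluate each $T(x^{(l)})$.
3. Let $q$ be one of these $M$ values, chosen uniformly. Compute
$$\hat h=\frac1M\sum_{l=1}^M\mathbb 1\{T(x^{(l)})\ge q\}\,\{w^{(l)}-\pi(b)\}.$$
4. Return an index chosen uniformly among the $\min(p,L^8)$ indices with the largest $|U_j^\top\hat h|$.

Define the set of label vectors that reveal covariate $j$ by
$$E_j(b)=\{x:\ \mathbb P(\mathrm{Probe}(b,x)=j)\ge L^{-22}\}.$$

**Lemma 1.** Let Assumption 1 hold. Let $\theta\in\Theta$ and $b=\theta_\tau$ with $\|\theta-b\|\le R$, and put $E=\bigcup_{j\in\operatorname{supp}(\theta-b)}E_j(b)$. If $A$ or its complement has the form $\{T\ge q\}$, then
$$P_\theta(A\setminus E)\le P_b(A)+\delta/10 .$$
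In particular, $d_T(b,\theta)\le P_\theta(E)+\delta/10$.

Thus either $b$ already calibrates $T$, or a fresh sample has a fair chance of revealing an omitted active covariate.

#### 3.1.2 Construction from a single sample

Only one sample is available, and it need not lie in $E$. We imitate fresh samples by erasing a small fraction of its labels and refilling them from the working model. The same erased set serves for all $s$ imitations.

**Lemma 2.** Let Assumption 1 hold, and let $\theta,b\in\Theta$ satisfy $\|\theta-b\|\le R$. Let $0<\lambda\le1/4$ and $0<\rho<1$, and let $E_1,\dots,E_s$ be sets with $P_\theta(E_k)\ge\rho$. Given $y$, form $J\subset[n]$ by including each index independently with probability $\lambda$. Obtain $y^{(1)},\dots,y^{(s)}$ from $y$ by redrawing the labels in $J$ from $P_b$, independently for each copy. Then, outside a set of $y$ with $P_\theta$-probability at most $\rho^s$,
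$$\mathbb P\big(y^{(k)}\in E_k\text{ for all }k\mid y\big)\ge\exp\Big\{-C\Big(\frac{s\log(1/\rho)}{\lambda}+\lambda R^2\Big)\Big\}.$$

The first term in the exponent is the cost of reaching the sets by changing few labels. The second is the cost of refilling from the wrong parameter. Balancing them determines $\lambda$.

**Algorithm 2: Candidate set** (inputs $y$, $\lambda$, $d$)

1. Minimize $-\log P_b(y)+2K\sqrt{\log(p/\delta)}\,\|b\|_1$ over $b\in\mathbb R^p$. Keep the $s$ entries largest in absolute value, and call the result $\hat\theta$. Put $\mathcal V_j=L^{-1}\mathbb Z\cap[\hat\theta_j-R,\hat\theta_j+R]$.
2. Repeat the following $d$ times, independently.
   - Draw $b_0$ with entries independent and uniform on $\mathcal V_j$ for $j\in\operatorname{supp}\hat\theta$, and zero elsewhere.
   - Generate $J$ and $y^{(1)},\dots,y^{(s)}$ as in Lemma 2, with $b=b_0$.
   - For $k=1,\dots,s$, let $j=\mathrm{Probe}(b_{k-1},y^{(k)})$. Obtain $b_k$ from $b_{k-1}$ by replacing entry $j$ with a uniform draw from $\mathcal V_j$.
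3. Return the set $\mathcal C$ of all visited vectors $b\in\Theta$ with $\|b-\hat\theta\|\le2R$.

Write
$$\Psi=s\sqrt{\log(p/\delta)\log(s/\delta)}.$$

**Theorem 1.** Let Assumption 1 hold. There is a constant $C_0$, depending only on $K$, with the following property. Run Algorithm 2 with
$$\lambda=\frac14\sqrt{\frac{\log(s/\delta)}{\log(p/\delta)}},\qquad d=\lceil e^{C_0\Psi}\rceil .$$
Then $|\mathcal C|\le(s+1)d$, and for every statistic $T$ and every $\theta\in\Theta$,
$$\mathbb P_\theta\big(\exists\, b\in\mathcal C:\ \operatorname{supp}b\subset\operatorname{supp}\theta,\ d_T(b,\theta)\le\delta/4\big)\ge1-\delta/4 .$$

### 3.2 Inference with an arbitrary statistic

**Algorithm 3: Profile p-value**

1. For each $b\in\mathcal C$, draw $\lceil8\delta^{-2}\log\{8(s+1)d/\delta\}\rceil$ ordinary repro samples from $P_b$. Record the fraction with $T\ge T(y)$.
2. Return the largest fraction as $\widehat{\mathrm{pv}}$, or zero if $\mathcal C$ is empty.

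**Theorem 2.** Let Assumption 1 hold.

1. With $\lambda$ and $d$ as in Theorem 1, Algorithms 2 and 3 form a $\delta$-accurate procedure of cost at most $e^{C\Psi}$.
2. With $\lambda=0$ and $d=L^{27s}$, the cost is at most $(s\log p/\delta)^{Cs}$. Property (D) holds, and for every $T$, $\theta\in\Theta$ and $u\ge0$,
$$\mathbb P_\theta(\widehat{\mathrm{pv}}\le u)\le2^s(u+\delta).$$

In both cases, (D) remains true when the supremum is restricted to $\{b\in\Theta:\|b-\hat\theta\|\le2R\}$.

**Remark 1.** Apart from one Lasso fit and the membership checks for $\Theta$, the algorithms use $O(np)$ operations per evaluation of $T$. For fixed $s$, $K$ and $\delta$, this totals $np^{1+o(1)}$ operations.

Now let the log-odds be $Zt_0+X\beta_0$, where $t_0$ is a block of coefficients of interest. For each value $t$, choose any statistic $T_t$. Compute $\widehat{\mathrm{pv}}_t$ as in Theorem 2(1), with offset $o=Zt$.

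**Corollary 1.** Suppose $\sqrt n\beta_0\in\Theta$ and Assumption 1 holds with $o=Zt_0$. For a confidence level $\alpha\le1-\delta$, the set
$$\Gamma_\alpha=\{t:\widehat{\mathrm{pv}}_t>1-\alpha-\delta\}$$
satisfies $\mathbb P(t_0\in\Gamma_\alpha)\ge\alpha$. Given $y$, each $t$ whose fully profiled p-value is at most $1-\alpha-2\delta$ is excluded with probability at least $1-\delta$.

### 3.3 Lower bounds

**Assumption 2.** The entries of $X$ are independent and uniform on $\{-1,1\}$, the offset is zero, and $\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_1\le\sqrt n\}$. The tolerance $\delta$ is fixed, and $n\to\infty$ with $p\ge n^2$ and $n\ge(s\log p)^6$.

Under Assumption 2, Assumption 1 holds with $K=2$ with probability tending to one (Appendix A.5).

Call a procedure *ordinary with budget $m$* if it draws at most $m$ noise vectors $\epsilon^{*(k)}$ and evaluates $T$ only at $y$ and at no more than $m$ points $G(b,\epsilon^{*(k)})$ with $\|b\|_0\le s$. The pairs $(b,k)$ may depend on the data, the noise vectors and all earlier evaluations. The final decision rule is arbitrary. This class covers grid search and numerical optimization over any candidate set of sparse models, with fresh or common random numbers.

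**Theorem 3.** Let Assumption 2 hold with $\log s=o(\log p)$, and fix $\eta\in(0,1/2)$. With probability tending to one over $X$, no ordinary procedure with budget $p^{(1/2-\eta)s}$ is $\delta$-accurate.

**Theorem 4.** Let Assumption 2 hold with $s\ge2$ and $\delta\le1/50$. With probability tending to one over $X$, every $\delta$-accurate procedure has cost at least $\exp(\sqrt{\log p}/1000)$.

Combining Theorems 2–4 gives the following comparison.

**Corollary 2.** Let Assumption 2 hold with $s\ge2$ fixed and $\delta\le1/50$. With probability tending to one, the smallest cost of a $\delta$-accurate procedure is $\exp\{\Theta(\sqrt{\log p})\}$, while ordinary procedures need a budget of at least $p^{s/2-o(1)}$.

## 4 Conclusions and Discussions

Under Assumption 1, a candidate set can support valid inference without containing the true model. Letting the statistic guide its construction removes the need for signal strength. For fixed sparsity, it also reduces the number of simulations from a power of $p$ to $p^{o(1)}$.

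These results concern complexity. The constants and powers of $L$ are large, and we make no claim about numerical performance. The cost remains exponential in $s$, and we have not shown that its dependence on $s$ is optimal. Unlike Hou et al. (2024), we impose conditions on the inactive covariates. General linear hypotheses $A\beta=t$ are not covered, because their null sets need not be closed under shrinking coordinates.

## Appendix A Proofs

### A.1 Elementary bounds and the pilot estimator

We have $\sqrt s\le R\le L/800$ and $|\mathcal V_j|\le L^2$. By Assumption 1(b),
$$\|Uu\|_\infty\le L^{-3}\quad\text{whenever }\|u\|_1\le L^2. \tag{1}$$
Since $|F''|\le F'$, we have $F'(a+t)\le F'(a)e^{|t|}$. Integrating gives
$$|F(a+t)-F(a)-F'(a)t|\le F'(a)t^2\qquad(|t|\le1). \tag{2}$$

The next lemma is the standard Lasso bound (cf. Negahban et al., 2012).

**Lemma 3.** Under Assumption 1, $P_\theta(\|\hat\theta-\theta\|>R)\le\delta/10$ for all $\theta\in\Theta$.

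*Proof.* Let $\varrho=2K\sqrt{\log(p/\delta)}$ and $S=\operatorname{supp}\theta$. By Hoeffding's inequality, $\|U^\top(y-\pi(\theta))\|_\infty\le\varrho/2$ except with probability $2\delta^2/p\le\delta/10$. Work on this event.

Suppose the minimizer is farther than $R/2$ from $\theta$. By convexity, there is $u$ with $\|u\|=R/2$ such that the objective at $\theta+u$ is at most its value at $\theta$. The first-order Taylor remainder $B(u)$ of the negative log-likelihood then satisfies
$$0\le B(u)\le\tfrac32\varrho\|u_S\|_1-\tfrac12\varrho\|u_{S^c}\|_1 .$$
Hence $\|u\|_1\le4\sqrt s\|u\|$. By (1), Assumption 1 and $F'(a)\ge e^{-|a|}/4$, we get $B(u)\ge e^{-K-1}\|u\|^2/(8K^2)$. Therefore $\|u\|\le12e^{K+1}K^2\varrho\sqrt s<R/2$, a contradiction. Passing to the best $s$-sparse approximation at most doubles the error. ∎

### A.2 Proof of Lemma 1

Put $\gamma=\delta/20$, so that $2KR\le\gamma^2L$. Write $\pi=\pi(\theta)$, $c=\pi(b)$, $\Delta=U(\theta-b)$ and $r_i=(\pi_i-c_i)/\{c_i(1-c_i)\}$. By (1) and (2),
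$$\|\theta-b\|_1\le\frac{\gamma^2L^2}{1600K},\qquad\|r\|\le\gamma^2L,\qquad\|r-\Delta\|\le\frac{\gamma^2}{2L^2}. \tag{3}$$
For $w\sim P_b$, define
$$h(I,x)=\mathbb E\big[\mathbb 1_A(x_I,w_{I^c})(w-c)\big].$$
This vector vanishes on $I$. For a unit vector $a$, the number $a^\top h$ is a covariance of two variables with variance at most $1/4$. So $\|h\|\le1/4$. Replacing $A$ by its complement only changes the sign of $h$.

*Step 1: a drift bound.* Let $x\sim P_\theta$, and reveal its coordinates in a uniformly random order. Let $I_k$ be the first $k$ indices and $\mathcal F_k$ the information revealed so far. Put
$$u_k=\mathbb E_w\mathbb 1_A(x_{I_k},w_{I_k^c}),\qquad h_k=h(I_k,x).$$
Then $u_0=P_b(A)$ and $u_n=\mathbb 1_A(x)$.

For $i\notin I_k$, let $u^{i,a}$ be the value of $u_{k+1}$ if the next index is $i$ and its label is $a$. We have
$$u_k=c_iu^{i,1}+(1-c_i)u^{i,0},\qquad h_{k,i}=c_i(1-c_i)(u^{i,1}-u^{i,0}).$$
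Consequently
$$\mathbb E[u_{k+1}-u_k\mid\mathcal F_k]=\frac{r^\top h_k}{n-k}.$$

Let $a_k=|r^\top h_k|/(n-k)$ and $V=\sum_{k<n}a_k$. Stop at the first $k$ with $a_0+\dots+a_k>\gamma$, or at $n$ if there is none. This is a stopping time, because $a_k$ is $\mathcal F_k$-measurable. The drift accumulated before it is at most $\gamma$, and $u_k\ge0$. Hence
$$\mathbb P(x\in A,\ V\le\gamma)\le P_b(A)+\gamma .$$
Let $W(x)=\mathbb E[V\mid x]$. Markov's inequality, applied given $x$, yields
$$P_\theta(x\in A,\ W(x)\le\gamma^2)\le P_b(A)+2\gamma .$$
It remains to show that $W(x)>\gamma^2$ implies $x\in E$. Since $W$ is the same for $A$ and its complement, we may take $A=\{T\ge q_0\}$.

*Step 2: a large drift involves an omitted covariate.* Fix $x$ with $W(x)>\gamma^2$. As $h_k$ vanishes on $I_k$,
$$\mathbb E[\,|r^\top h_k|\mid x]\le\tfrac14\|r\|\sqrt{(n-k)/n}.$$
The terms with $n-k\le n/L^2$ thus contribute at most $\|r\|/(2L)\le\gamma^2/2$ to $W(x)$. The other terms contribute at most $L^2\,\mathbb E_I|r^\top h(I,x)|$, where $I$ is drawn as in Algorithm 1. So this expectation is at least $\gamma^2/(2L^2)$.

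By (3), $\mathbb E_I|\Delta^\top h|\ge\gamma^2/(4L^2)$. Since $\Delta^\top h=\sum_j(\theta_j-b_j)U_j^\top h$, some $j\in\operatorname{supp}(\theta-b)$ has $\mathbb E_I|U_j^\top h|\ge400KL^{-4}$. As $|U_j^\top h|\le K/4$,
$$\mathbb P_I\big(|U_j^\top h|\ge4KL^{-4}\big)\ge2L^{-4}. \tag{4}$$

*Step 3: the probe finds it.* Fix $I$ in the event (4). Let $\tilde h$ be the average in step 3 of Algorithm 1, computed with threshold $q_0$.

For any index $j'$, a summand $\xi$ of $U_{j'}^\top\tilde h$ satisfies $|\xi|\le|U_{j'}^\top(w-c)|$. Symmetrization, convexity and Hoeffding's lemma give
$$\mathbb Ee^{t(\xi-\mathbb E\xi)}\le\mathbb E\cosh(2t\xi)\le e^{t^2K^2/2}.$$
Therefore $\|U^\top(\tilde h-h)\|_\infty\le KL^{-4}$ with probability at least $1-2pe^{-L^2/2}\ge1/2$.

On this event, every $j'$ with $|U_{j'}^\top\tilde h|\ge|U_j^\top\tilde h|$ has $|U_{j'}^\top h|\ge2KL^{-4}$. There are fewer than $L^8$ such indices. Indeed, $L^8$ of them would have a sum of squares at least $4K^2$, whereas Assumption 1(b) bounds that sum by $K^2/16$.

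Also $\tilde h\ne0$, so some $x^{(l)}$ lies in $A$. With probability at least $1/M$, the algorithm chooses the smallest value of $T$ among those samples, and then $\hat h=\tilde h$. The probe thus returns $j$ with probability at least
$$2L^{-4}\cdot\tfrac12\cdot L^{-10}\cdot L^{-8}=L^{-22}.$$
So $x\in E_j(b)$. The bound on $d_T$ follows by applying the result to $A$ and to its complement. ∎

### A.3 Proof of Lemma 2

Write $\pi=\pi(\theta)$, $c=\pi(b)$ and $\kappa=F(-K)$. Then $\pi_i,c_i\in[\kappa,1-\kappa]$. By (1), $|\pi_i-c_i|\le L^{-3}$. In particular $|\pi_i-c_i|\le\kappa/2$ and $(s+1)(\pi_i-c_i)^2\le1$.

Define a reference law $\mathbb M=\bigotimes_i\mathbb M_i$ as follows. At site $i$, a state takes the values $*,1,0$ with probabilities
$$\lambda,\qquad\pi_i-\lambda c_i,\qquad1-\pi_i-\lambda(1-c_i). \tag{5}$$
The last two numbers are at least $c_i/4$ and $(1-c_i)/4$. If the state is $0$ or $1$, the labels $x_i^{(0)},\dots,x_i^{(s)}$ all equal it. If it is $*$, they are independent Bernoulli$(c_i)$. Each $x^{(k)}$ has law $P_\theta$.

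*Step 1: one site.* Drop the index $i$. Given $q_0,\dots,q_s\in[0,1]$, put $\Sigma=\sum_k(q_k-\pi)^2$ and $a=\max_k|q_k-\pi|$. We construct a law $\nu$ of the state and labels under which label $k$ has mean $q_k$ and
$$D(\nu\|\mathbb M_i)\le C\Sigma/\lambda. \tag{6}$$

If $a\le\kappa/4$, put $\Lambda=\max(\lambda,a/\kappa)\le1/4$. Draw the state from (5) with $\Lambda$ in place of $\lambda$. In state $*$, draw independent labels with means $c+(q_k-\pi)/\Lambda\in[0,1]$. In the other states, copy the state. Label $k$ then has mean $q_k$. The chain rule and the bound $D\le\chi^2$ give
$$D(\nu\|\mathbb M_i)\le(\Lambda-\lambda)^2\Big(\frac1\lambda+4\Big)+\frac{\Sigma}{\Lambda c(1-c)}\le\frac{C\Sigma}\lambda .$$

If $a>\kappa/4$, always use state $*$, with independent labels of means $q_k$. Then
$$D(\nu\|\mathbb M_i)\le\log\frac1\lambda+\frac{2\Sigma+2(s+1)(\pi-c)^2}{c(1-c)}.$$
This also gives (6), because $\Sigma\ge\kappa^2/16$.

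*Step 2: all sites.* Let $E_0$ be any nonempty set, and let $Q_k=P_\theta(\cdot\mid E_k)$ for $0\le k\le s$. Build a joint law $\nu$ one site at a time, applying Step 1 at site $i$ with
$$q_k=Q_k\big(x_i=1\mid x_{<i}=x^{(k)}_{<i}\big).$$
Under $\nu$, the vector $x^{(k)}$ has law $Q_k$. By (6), Pinsker's inequality and the chain rule,
$$D(\nu\|\mathbb M)\le\frac{C_1}\lambda\sum_{k=0}^sD(Q_k\|P_\theta)=\frac{C_1}\lambda\sum_{k=0}^s\log\frac1{P_\theta(E_k)},$$
where $C_1$ depends only on $K$. The event that $x^{(k)}\in E_k$ for all $k$ has $\nu$-probability one. Hence
$$\mathbb M\big(x^{(k)}\in E_k,\ 0\le k\le s\big)\ge\prod_{k=0}^sP_\theta(E_k)^{C_1/\lambda}. \tag{7}$$

Let $\phi(y)=\mathbb M(x^{(k)}\in E_k,\ 1\le k\le s\mid x^{(0)}=y)$, and take $E_0=\{\phi<\rho^{2sC_1/\lambda}\}$. If $P_\theta(E_0)>\rho^s$, the left side of (7) is smaller than $\rho^{2sC_1/\lambda}$ and the right side is larger. So $P_\theta(E_0)\le\rho^s$.

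*Step 3: removing the unknown parameter.* Under $\mathbb M$, given $x^{(0)}=y$, sites are in state $*$ independently. The probability is $\lambda_i=\lambda c_i/\pi_i$ if $y_i=1$, and $\lambda_i=\lambda(1-c_i)/(1-\pi_i)$ if $y_i=0$. Given the set of such sites, the other $s$ vectors are generated exactly as in the lemma.

The two experiments therefore differ only in using $\lambda_i$ or $\lambda$. The second moment of their likelihood ratio, under the experiment in the lemma, is
$$\prod_i\Big(1+\frac{(\lambda_i-\lambda)^2}{\lambda(1-\lambda)}\Big)\le e^{C\lambda\|\pi-c\|^2}\le e^{C\lambda R^2}.$$
By Cauchy–Schwarz, the probability in the lemma is at least $\phi(y)^2e^{-C\lambda R^2}$. This proves the claim for $y\notin E_0$. ∎

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Round each entry of $\theta$ toward zero onto $L^{-1}\mathbb Z$, giving $\bar\theta\in\Theta$. Pinsker's inequality and $F'\le1/4$ give
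$$\mathrm{TV}(P_\theta,P_{\bar\theta})\le\|U(\theta-\bar\theta)\|/4\le K\sqrt s/(4L)\le\delta/100 .$$
We work under $P_{\bar\theta}$. Let $S=\operatorname{supp}\bar\theta$. Call $\tau\subset S$ *admissible* if $\|\bar\theta-\bar\theta_\tau\|\le R$. Every subset of $S$ containing an admissible set is admissible.

For each admissible $\tau_0$, define a deterministic chain. If $d_T(\bar\theta_{\tau_{k-1}},\bar\theta)\le\delta/5$, stop. Otherwise Lemma 1 provides $j_k\in S\setminus\tau_{k-1}$ such that
$$E_k:=E_{j_k}(\bar\theta_{\tau_{k-1}})\quad\text{satisfies}\quad P_{\bar\theta}(E_k)\ge\frac{\delta}{10s}.$$
Set $\tau_k=\tau_{k-1}\cup\{j_k\}$. The chain stops within $s$ steps. For the remaining indices $k\le s$, put $E_k=\{0,1\}^n$.

Apply Lemma 2 to these sets with $b=\bar\theta_{\tau_0}$ and $\rho=\delta/(20s)$. The exceptional sets for all admissible $\tau_0$ have total probability at most $(2\rho)^s\le\delta/10$.

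Fix $y$ outside them with $\|\hat\theta-\bar\theta\|\le R$. Then $\tau_0=S\cap\operatorname{supp}\hat\theta$ is admissible, and $\bar\theta_j\in\mathcal V_j$ for every $j$. One repetition follows the chain of $\tau_0$ if three things happen:

- It draws $b_0=\bar\theta_{\tau_0}$. This has probability at least $L^{-2s}$.
- It generates $y^{(k)}\in E_k$ for all $k$. By Lemma 2 and the choice of $\lambda$, this has conditional probability at least $e^{-C\Psi}$.
- At each step of the chain it selects $j_k$ and the value $\bar\theta_{j_k}$. This has conditional probability at least $L^{-24s}$.

Since $s\log L\le C\Psi$, a repetition succeeds with probability at least $e^{-C\Psi}$. For $C_0$ large enough, all $d$ repetitions fail with probability at most $\delta/100$.

The endpoint $b$ of the chain lies in $\Theta$ and within $2R$ of $\hat\theta$, so it is retained. It satisfies $d_T(b,\theta)\le\delta/5+\delta/100\le\delta/4$. Adding the errors from rounding, Lemma 3, the exceptional sets and the repetitions gives less than $\delta/4$. ∎

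*Proof of Theorem 2.* Given $y$ and $\mathcal C$, Hoeffding's inequality shows that all fractions in Algorithm 3 are within $\delta/4$ of the corresponding $\mathrm{pv}_b(y)$, except with probability $\delta/4$. This proves (D) and its restricted version. The cost bounds follow by counting $dsM$ evaluations in the probes and those in Algorithm 3.

For part (1), Theorem 1 now gives $\widehat{\mathrm{pv}}\ge\mathrm{pv}_\theta(y)-\delta/2$ with probability at least $1-\delta/2$. Since $P_\theta(\mathrm{pv}_\theta\le v)\le v$ for all $v\ge0$, property (V) follows.

For part (2), again work under $P_{\bar\theta}$, and fix $y$ with $\|\hat\theta-\bar\theta\|\le R$. Start from $\tau=S\cap\operatorname{supp}\hat\theta$. As long as some $j\in S\setminus\tau$ has $y\in E_j(\bar\theta_\tau)$, add the smallest such $j$.

All $y^{(k)}$ now equal $y$, so a repetition follows this chain with probability at least $L^{-26s}$. Its endpoint is therefore in $\mathcal C$ except with probability $e^{-L}\le\delta/100$. Outside events of total probability $0.36\delta$, the inequality $\widehat{\mathrm{pv}}\le u$ thus implies that, for some admissible $\tau$,
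$$y\in A_\tau\setminus\bigcup_{j\in S\setminus\tau}E_j(\bar\theta_\tau),\qquad A_\tau=\{\mathrm{pv}_{\bar\theta_\tau}\le u+\delta/4\}.$$
The set $A_\tau$ is an upper level set of $T$ with $P_{\bar\theta_\tau}(A_\tau)\le u+\delta/4$. Lemma 1, a union bound and the rounding error give
$$\mathbb P_\theta(\widehat{\mathrm{pv}}\le u)\le2^s(u+\delta/4+\delta/10)+\delta/2\le2^s(u+\delta).\qquad∎$$

Corollary 1 follows from (V) at $t_0$ and (D) at each $t$. The proof of (D) did not use Assumption 1.

### A.5 Preparations for the lower bounds

Let Assumption 2 hold. By Hoeffding's inequality, with probability tending to one,
$$\max_{j\ne k}|U_j^\top U_k|\le3\sqrt{\log p/n}. \tag{8}$$
This gives Assumption 1(c) with $K=2$, and part (a) is immediate. For part (b), note that $L^{10}=o(n)$ and $L^8\log p=o(n)$. When $k\log p=o(n)$, all $k$-column submatrices of $U$ have operator norm at most 2 with probability tending to one (Baraniuk et al., 2008).

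Below, $o(1)$ terms are uniform over designs satisfying (8). We use the Chernoff bound $\mathbb P(B\ge k)\le2^{-k}$ for a binomial variable $B$ and $k\ge6\mathbb EB$.

**Weak signals.** Put $z_j(x)=U_j^\top(2x-1)$. For $|S|\le s$ and $0<\mu\le\sqrt{\log p}$, let $\theta^S=2\mu\mathbb 1_S\in\Theta$ and $v=\mu U\mathbb 1_S$. Then
$$2^nP_{\theta^S}(x)=\exp\Big\{\mu\sum_{j\in S}z_j(x)-\sum_i\log\cosh v_i\Big\}.$$
We have $\|v\|^2=|S|\mu^2+o(1)$ by (8), and $\|v\|_\infty\le\mu s/\sqrt n$. Hence, uniformly in $x$,
$$2^nP_{\theta^S}(x)=\exp\Big\{\sum_{j\in S}\big(\mu z_j(x)-\mu^2/2\big)+o(1)\Big\}. \tag{9}$$

For $j\in S$, the mean of $z_j$ is $U_j^\top\tanh v=\mu+o(1)$. Given $\omega\ge1$, define $B_j=\{x:|z_j(x)-\mu|\le\omega\}$ and $B_S=\bigcap_{j\in S}B_j$. Hoeffding's inequality gives
$$P_{\theta^S}(B_j^c)\le2\exp\{-(\omega-o(1))^2/2\},\qquad j\in S. \tag{10}$$

**Counting repro samples.** Fix a noise vector and a support of size $s$. As $b$ varies, $G(b,\epsilon)$ takes at most $(n+1)^s$ values, by Sauer's lemma. Over all supports it takes at most $p^{2s}$ values. Taking expectations gives $\sum_x\sup_{\|b\|_0\le s}P_b(x)\le p^{2s}$.

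Therefore the set
$$\mathcal G=\Big\{x:\sup_{\|b\|_0\le s}P_b(x)\le2^{-n}p^{5s}\Big\}$$
satisfies $P_0(\mathcal G^c)\le p^{-3s}$. If $\omega=o(\sqrt{\log p})$, then (9) is at most $p^s$ on $B_S$, so
$$P_{\theta^S}(B_S\setminus\mathcal G)\le p^{-2s}. \tag{11}$$

### A.6 Proof of Theorem 3

Take $\mu=\sqrt{\log p}$ and $\omega=\sqrt\mu+2\sqrt{\log s}=o(\mu)$. By (10) and (11), $P_{\theta^S}(B_S\cap\mathcal G)\to1$. Let $N(x,y)$ count the indices $j$ for which both $x$ and $y$ lie in $B_j$.

*Step 1: ordinary samples share few large scores with the data.* Generate $\lfloor p^{s/2}\rfloor$ noise vectors in advance. Let $\mathcal E$ be the event that $N(G(b,\epsilon^*),y)\le p^{\eta/2}$ for each of them and all $s$-sparse $b$. We first bound $\mathbb P(\mathcal E^c)$ when $X$ is random and $y\sim P_0$.

Fix a noise vector and a support $\tau$ of size $s$. Condition on that noise vector and on the columns in $\tau$, and fix one of the at most $(n+1)^s$ resulting samples $x$. Except with probability $e^{-\sqrt n/2}$,
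$$n^{-1}(2x-1)^\top(2y-1)\le n^{-1/4}.$$
Given such a $y$, the variables $z_j(x)+z_j(y)$, $j\notin\tau$, are independent Rademacher sums of variance at most $2+2n^{-1/4}$. Each is at least $2(\mu-\omega)$ with probability at most $p^{-1+o(1)}$. A union bound gives
$$\mathbb P(\mathcal E^c)\le p^{3s}\big(e^{-\sqrt n/2}+2^{\,s-p^{\eta/2}}\big)\le p^{-3s}$$
for large $n$. By Markov's inequality, $\mathbb P_0(\mathcal E^c\mid X)\le p^{-2s}$ with probability tending to one. Fix such a design that also satisfies (8).

*Step 2: two statistics that the procedure cannot distinguish.* Suppose an ordinary procedure with budget $m\le p^{(1/2-\eta)s}$ is $\delta$-accurate. Draw a uniform $s$-subset $S$ and $y\sim P_{\theta^S}$. Run the procedure with the statistic $\mathbb 1_{\{y\}}$. Given $y$, this run does not depend on $S$.

On $B_S$, the density (9) is at most $p^{(1/2+o(1))s}$. Change measure to $y\sim P_0$, independent of $S$. The probability that $y\in B_S$ and some evaluated repro sample lies in $B_S$ is then at most
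$$p^{(1/2+o(1))s}\Big\{p^{-2s}+m\big(p^{\eta/2}/p\big)^s\Big\}=o(1).$$
So with probability $1-o(1)$, this run coincides with the run that uses the statistic $\mathbb 1_{B_S}$ and the same randomness.

For $y\in\mathcal G$, the profile p-value of $\mathbb 1_{\{y\}}$ is at most $2^{-n}p^{5s}=o(1)$. By (D), the first run returns at most $2\delta$ with probability at least $1-\delta-o(1)$, and hence so does the second. But (V), applied to $\mathbb 1_{B_S}$ and $\theta^S$ for each $S$, bounds the latter probability by $3\delta$. This contradicts $\delta\le1/10$. ∎

### A.7 Proof of Theorem 4

Take $\mu=\sqrt{(\log p)/2}$, $\omega=4$, $\ell=\lceil\log p\rceil$ and $\lambda=20/\mu$. Call $x$ *far* from $y$ if they differ in more than $\lambda n$ labels, and *near* otherwise. Define $N(x,y)$ as before.

For a fixed far pair and random $X$, the sum $z_j(x)+z_j(y)$ has variance at most $4(1-\lambda)$. Each $j$ is thus counted by $N(x,y)$ independently, with probability at most
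$$q=\exp\{-(1+\lambda)(\mu-4)^2/2\}.$$
A union bound over at most $4^n$ pairs shows that, with probability at least $1-2^{-n}$,
$$N(x,y)\le6pq+3n\quad\text{for all far pairs}. \tag{12}$$
Fix a design satisfying (8) and (12).

Draw distinct $j_1,j_2$ uniformly from $[p]$, and draw $y\sim P_{\theta^{\{j_1,j_2\}}}$. For $k=1,2$ and $l\le\ell$, independently draw uniform indices $i_{kl}\in[n]$ and uniform signs $\zeta_{kl}$. Put
$$Z_k(x)=\ell^{-1/2}\sum_{l=1}^\ell\zeta_{kl}(2x_{i_{kl}}-1),\qquad A_k=\mathcal G\cap B_{j_k}\cap\{Z_k\ge1\}.$$
The indices $i_{kl}$ are all distinct with probability $1-o(1)$. We compare the statistic $\mathbb 1_{A_1\cup A_2}$ with $\mathbb 1_{A_1}$ and $\mathbb 1_{A_2}$. Let $\Phi$ be the standard normal distribution function.

*Step 1: each piece has small null probability.* When the indices are distinct, we claim that for large $n$,
$$\sup_{b\in\Theta}P_b(A_k)\le1-\Phi(1)+o(1)\le0.16. \tag{13}$$
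If $\|b\|\le s\log p$, then $\ell\|Ub\|_\infty\le\ell s^{3/2}\log p/\sqrt n=o(1)$. The $\ell$ selected labels are within $o(1)$ of fair coins in total variation, and the central limit theorem gives (13).

If $\|b\|>s\log p$, the definition of $\mathcal G$ gives
$$P_b(\mathcal G)\le p^{5s/2}\sum_x\sqrt{P_b(x)P_0(x)}=p^{5s/2}\prod_ia\big((Ub)_i\big),\qquad a(t)=\frac{\cosh(t/4)}{\sqrt{\cosh(t/2)}}.$$
The function $a$ decreases in $|t|$, and $\log a(t)=-t^2/32+O(t^4)$. Shrinking $b$ to norm $s\log p$ and using (8) bounds the product by $\exp\{-(1-o(1))(s\log p)^2/32\}$. So $P_b(\mathcal G)=o(1)$.

*Step 2: a run inside one piece does not find the other.* Suppose a $\delta$-accurate procedure has cost $m\le\exp(\sqrt{\log p}/1000)\le e^{\mu/700}$. Run it with the statistic $\mathbb 1_{A_1}$. Given $y$ and $A_1$, this run uses neither $j_2$ nor $Z_2$. Define
$$\mathcal D_1=\{y\in A_1\cap B_{j_2},\ Z_2(y)\le1/2\}.$$

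On $\mathcal D_1$, an evaluated point $x$ can lie in $A_2$ only if $Z_2(x)-Z_2(y)\ge1/2$. For a near point, this difference is a sum of independent centered terms. Each is bounded by $2/\sqrt\ell\le2/\mu$, and the total variance is at most $4\lambda=80/\mu$. Bernstein's inequality bounds the probability by $e^{-\mu/650}$.

For a far point, we use the requirement $x,y\in B_{j_2}$. Given $j_1$, change measure so that $y\sim P_{\theta^{\{j_1\}}}$ is independent of $j_2$. By (9), the density on $\{y\in B_{j_2}\}$ is at most $e^{\mu^2/2+4\mu+o(1)}$. By (12), the probability for any one evaluation is at most
$$e^{\mu^2/2+4\mu+o(1)}\,\frac{6pq+3n}{p-1}=O(e^{-2\mu})+p^{-1/4+o(1)}\le e^{-\mu}.$$

Summing over the $m$ evaluations, the probability that $\mathcal D_1$ occurs and the run evaluates a point of $A_2$ is $o(1)$. If it evaluates no such point, it coincides with the run that uses $\mathbb 1_{A_1\cup A_2}$ and the same randomness. The same holds with the two pieces interchanged, on the corresponding event $\mathcal D_2$.

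*Step 3: validity fails.* The events $\mathcal D_1$ and $\mathcal D_2$ are disjoint. Given $(y,j_1,j_2)$, the variables $Z_1(y)$ and $Z_2(y)$ are independent normalized sums of $\ell$ random signs. By (10) and (11), for large $n$,
$$\mathbb P(\mathcal D_1\cup\mathcal D_2)\ge2\{1-\Phi(1)\}\Phi(1/2)(1-4e^{-8})-o(1)\ge0.218 .$$
On $\mathcal D_k$, when the indices are distinct, (13) and (D) show that the run with $\mathbb 1_{A_k}$ returns at most $0.16+\delta$ with conditional probability at least $1-\delta$. By Step 2, the run with $\mathbb 1_{A_1\cup A_2}$ therefore satisfies
$$\mathbb P(\widehat{\mathrm{pv}}\le0.16+\delta)\ge0.218(1-\delta)-o(1)>0.21 .$$
Property (V), applied for each value of $(j_1,j_2,Z_1,Z_2)$, bounds this probability by $0.16+2\delta\le0.2$. This is a contradiction. ∎
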